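# Spectral Degeneration of Causal Attention Forces Attention Sinks: A Sharp Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what spectral degeneration costs a causal attention matrix, with no assumption on its scores. Suppose that at context length $\ell$ at most $r$ singular values exceed a fixed $\varepsilon<1$. We prove that some token then receives total attention at least $\ell^{(1-o(1))/((1+\varepsilon)r)}$, for every $r=o(\log\ell)$, and we construct softmax attention matrices that attain this exponent. For $r=1$ the first token must be such a sink, and we find its least possible mass up to an absolute constant. We also find the optimal growth rate of the leading singular value, and the sharp logarithmic lower bound for every Schatten norm. None of these lower bounds holds for bidirectional attention. The proof combines Jensen's formula for a nilpotent resolvent with negative association of a determinantal measure on the minors of the attention matrix.

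## 1 Introduction

A self-attention head [1] mixes $\ell$ tokens through a row-stochastic matrix $A$. In a decoder, $A=\operatorname{softmax}(S+M)$, where $S$ holds the query–key scores and the mask $M$ makes $A$ lower triangular. Two features of $A$ are often observed in trained models. One is *spectral degeneration*, in which only a few singular values remain significant [2]. The other is the *attention sink*, a token that collects a disproportionate share of the attention [3, 4].

Li and Yao [5] showed that the mask changes how attention degenerates. They replace $S$ by the diagonal matrix of its singular values. In that model, with finitely many spikes and a bounded bulk, the stable rank stays bounded without the mask and grows like $\log\ell$ with it. They point out that their results do not transfer to actual scores. Indeed, at length 1,024 they measure a median stable rank of 1.18 for GPT-2, against 27.51 for the diagonal model. Real decoders therefore degenerate further than the model allows. We ask how far an *arbitrary* causal attention matrix can degenerate, and at what cost.

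**From degeneration to sinks.** The only lower triangular stochastic matrix of rank one is $\mathbf 1e_1^\top$, in which every token attends to the first. One might expect a small $\sigma_2(A)$ to force nearly the same pattern, but it does not. For any fixed $\varepsilon>0$, the condition $\sigma_2\le\varepsilon$ allows the first token's share of the attention to vanish. What survives is a power law: the share is at least of order $\ell^{-\varepsilon/(1+\varepsilon)}$. With $r$ modes the load can be relayed along the sequence, and the main difficulty is to show that no relay does better than $r$ stages of equal logarithmic length.

**Main contributions.**

- We prove that the least possible sink mass of a causal attention matrix with $\sigma_{r+1}\le\varepsilon$ is $\ell^{(1+o(1))/((1+\varepsilon)r)}$ (Theorem 1). The lower bound is deterministic and holds for all weights, inputs and positional encodings. It extends to several heads and layers, with value and output projections (Corollary 1).
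- We find the optimal growth of $\sigma_1$ under the same condition (Theorem 2). For $r=1$ we locate the sink at the first token, with bounds that match uniformly in $\ell$ and $\varepsilon$ (Theorem 3).
- We show that the infimum of $\sum_j\sigma_j^p$ over causal attention matrices is $(1+o(1))\log\ell$ for every $p\ge1$ (Theorem 4). This separates the effects of the mask in [5] from those of the diagonal model.

## 2 Related work

**Collapse in depth.** Dong et al. [6] proved that pure attention networks lose rank with depth, and Wu et al. [7] studied how masks affect this process. Corollary 1 goes in the other direction: it bounds from below the depth that a decoder needs in order to collapse without sinks.

**Collapse in width.** Nait Saada et al. [8] and Hayase et al. [9] analyze the spectrum of unmasked attention at random initialization. The closest work to ours is [5], whose comparison of encoders and decoders prompted our question. Each of these papers assumes a model for the scores.

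**Sinks and spectra.** It is known that a sink produces a nearly rank-one update or a large singular value [10, 11, 12]. We prove a converse, with its optimal exponent. Barbero et al. [13] argue that sinks limit the mixing of tokens. Ran-Milo [14] proves that softmax models need a sink to solve a particular trigger-conditional task. Our hypothesis is spectral and involves no task.

**Tools.** Resolvent bounds in terms of singular values go back to Carleman; see [15]. Our Lemma 1 is a scalar version of the value-distribution estimates for resolvents developed by O. Nevanlinna [16], and its proof uses Cartan's averaging identity. Negative association of determinantal measures is due to Lyons [17]. The telescoping estimate for our extremal matrices adapts Elliott's proof of Hardy's inequality [18].

## 3 Main result

### 3.1 Setup

Let $M_{ij}=-\infty$ for $j>i$ and $M_{ij}=0$ otherwise. A *causal attention matrix* is a matrix $\operatorname{softmax}(S+M)$ with $S\in\mathbb R^{\ell\times\ell}$. Equivalently, it is lower triangular and row-stochastic, with positive entries on and below the diagonal. Most of our lower bounds need less.

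**Assumption 1 (Causal normalization).** The matrix $A\in\mathbb R^{\ell\times\ell}$ is lower triangular and $A\mathbf 1=\mathbf 1$. Its entries may have either sign.

Write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values, with $\sigma_j=0$ for $j>\ell$. Assumption 1 gives $\sigma_1\ge1$.

**Assumption 2 (Degeneration to $r$ modes).** For an integer $r\ge1$ and some $\varepsilon\in(0,1)$, we have $\sigma_{r+1}(A)\le\varepsilon$.

Thus $A$ contracts a subspace of codimension $r$ by the factor $\varepsilon$. The attention received by token $j$, and the *sink mass*, are
$$
c_j(A)=\sum_i|A_{ij}|,\qquad C(A)=\max_jc_j(A).
$$
For an attention matrix, $1\le C(A)\le\ell$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and
$$
\gamma=\frac{\varepsilon}{1+\varepsilon},\qquad
\kappa=\kappa(\varepsilon)=\frac12-\gamma=\frac{1-\varepsilon}{2(1+\varepsilon)},\qquad
D=\frac{\log\ell}{r}.
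$$
The symbol $K_\varepsilon$ denotes constants that depend only on $\varepsilon$.

### 3.2 Degeneration forces a sink

**Theorem 1 (Rank–Sink Law).**

1. **Necessity.** Under Assumptions 1 and 2, for all $\ell$ and $r$,
$$
C(A)\ge\exp\Big(\frac{D}{1+\varepsilon}-K_\varepsilon D^{2/3}\Big).
$$
2. **Sharpness.** For all $\varepsilon\in(0,1)$, $r\ge1$ and $\ell\ge2^r$, there is a causal attention matrix $A^\star$ with
$$
\sigma_{r+1}(A^\star)\le\varepsilon,\qquad C(A^\star)\le37\exp\Big(\frac{D}{1+\varepsilon}\Big).
$$

Consequently, for fixed $\varepsilon$ and any $r=o(\log\ell)$, the infimum of $C(A)$ over causal attention matrices satisfying Assumption 2 is
$$
\ell^{\frac{1+o(1)}{(1+\varepsilon)r}}.
$$

A bounded number of modes thus forces a polynomially large sink, while bounded sink mass forces $\Omega(\log\ell)$ modes. As $\varepsilon\uparrow1$ the exponent tends to $1/(2r)$, although at $\varepsilon=1$ the identity matrix has no sink.

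Because signs are allowed, the law also applies to stacks of multi-head layers with their attention patterns held fixed. In the next statement $W_{a,h}$ is the value–output matrix of head $h$ in layer $a$. A residual connection is a head for which both matrices are the identity.

**Corollary 1 (Heads and Layers).** Let $T=T_m\cdots T_1$, where $T_a=\sum_hA_{a,h}\otimes W_{a,h}$ and each $A_{a,h}$ satisfies Assumption 1. Put $W_a=\sum_hW_{a,h}$ and $W=W_m\cdots W_1$. If $W\ne0$ and $\sigma_{r+1}(T)\le\varepsilon\|W\|$, then
$$
\prod_{a=1}^m\sum_h\|W_{a,h}\|\,C(A_{a,h})\ \ge\ \|W\|\exp\Big(\frac{D}{1+\varepsilon}-K_\varepsilon D^{2/3}\Big).
$$

For example, suppose that a product of attention matrices, each of sink mass at most $C_0>1$, degenerates to $r=o(\log\ell)$ modes. It must then have at least $(1-o(1))\log\ell/((1+\varepsilon)r\log C_0)$ factors.

### 3.3 Spectral spikes and the first token

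**Theorem 2 (Spectral Spikes).** Under Assumption 1, for every $\varepsilon\in(0,1)$,
$$
\prod_j\max\{1,\sigma_j(A)/\varepsilon\}\ \ge\ \tfrac12\,\varepsilon^{-2\kappa}\ell^{\kappa}.\tag{1}
$$
If Assumption 2 also holds, then $\sigma_1(A)\ge\frac\varepsilon2\,\ell^{\kappa/r}$. The matrix of Theorem 1 satisfies $\sigma_1(A^\star)\le K_\varepsilon\ell^{\kappa/r}$.

**Remark 1.** For attention matrices the Schur test gives $C(A)\ge\sigma_1^2$. Combined with Theorem 2, this yields only the exponent $(1-\varepsilon)/((1+\varepsilon)r)$. The true exponent comes from the identity $\frac1{1+\varepsilon}=\kappa+\frac12$. To gain the term $\frac12$, the proof of Theorem 1 shows that the large modes must together carry mass from late positions to early ones across almost all scales.

**Theorem 3 (First-Token Sink).** Let $\varepsilon\in(0,1)$ and $\ell\ge2$. Every causal attention matrix with $\sigma_2(A)\le\varepsilon$ satisfies
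$$
c_1(A)\ \ge\ \varepsilon^2+(1-\varepsilon^2)\,\sigma_1(A)\sqrt\ell\ \ge\ \varepsilon^2+\tfrac14(1-\varepsilon^2)\,\ell^{1/(1+\varepsilon)}.
$$
For $r=1$, the matrix of Theorem 1 satisfies $c_1(A^\star)\le1+\sqrt2\,(1-\varepsilon^2)\,\ell^{1/(1+\varepsilon)}$.

The constants are absolute, so $\varepsilon$ may depend on $\ell$. The condition $\sigma_2\le\varepsilon_\ell$ therefore forces a positive fraction of all attention onto the first token if and only if $\varepsilon_\ell=O(1/\log\ell)$.

### 3.4 Encoder versus decoder

Uniform bidirectional attention $\ell^{-1}\mathbf 1\mathbf 1^\top$ has rank one, norm one and sink mass one, so an encoder can degenerate at no cost. For a decoder, the mask alone imposes a logarithmic amount of spectral mass.

**Theorem 4 (Spectral Mass).** Under Assumption 1, for every $p\ge1$,
$$
\sum_j\sigma_j(A)^p\ \ge\ \log\ell-3p.
$$
For each fixed $p\ge1$, the infimum of the left side over causal attention matrices is $(1+o(1))\log\ell$.

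The stable rank is $\sum_j(\sigma_j/\sigma_1)^2$, and the entropy rank $\operatorname{erank}_p$ of [5] is at least $\sum_j(\sigma_j/\sigma_1)^p$. All of these ranks are therefore $\Omega(\log\ell)$ whenever $\sigma_1$ is bounded, as it is in the diagonal model. In that case (1) also gives $\Omega(\log\ell)$ singular values above each $\varepsilon<1$, which matches the upper bound of [5] for a bounded bulk.

The stronger estimates of [5], nuclear norm of order $\log^2\ell$ and $\operatorname{erank}_1=\Omega(\log^3\ell)$, do not follow from the mask. The examples in Appendix B.5 have bounded norm, and both quantities are $O(\log\ell)$ for them.

## 4 Extremal attention

One construction attains the bounds of Theorems 1–3. Let $\rho=\ell^{1/r}\ge2$ and $n_k=\lfloor\rho^k\rfloor$ for $0\le k\le r$. *Stage $k$* consists of the positions $n_{k-1}<i\le n_k$.

Given $x\in\mathbb R^\ell$, set $(A^\star x)_1=x_1$. In stage $k$, write $m=n_{k-1}$ and initialize a scalar state by
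$$
y_{m+1}=\frac{2}{m(m+1)}\sum_{j\le m}j\,x_j .
$$
For each position $i$ of the stage, define
$$
(A^\star x)_i=\varepsilon x_i+(1-\varepsilon)y_i,\qquad
y_i'=y_i+\frac\gamma i\,(x_i-y_i),\tag{2}
$$
and put $y_{i+1}=y_i'$ if $i<n_k$. Each output is a convex combination of $x_1,\dots,x_i$ with positive weights, so $A^\star$ is a causal attention matrix.

For $r=1$, each token keeps weight $\varepsilon$ for itself and spreads the rest over earlier positions $j$, roughly in proportion to $j^{-1/(1+\varepsilon)}$. Equation (2) is also a scalar gated recurrence with a skip connection, of the kind used in selective state-space models [19]. Such recurrences obey Theorems 1, 2 and 4 whenever they preserve constant sequences.

## 5 Conclusion

Causal masking and row normalization make an attention sink a necessary consequence of spectral degeneration, at the optimal rate $(1+\varepsilon)\,r\log C\sim\log\ell$. The law involves no model for the scores, so it holds at initialization and after training alike.

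Two questions remain open. We do not know whether the error $D^{2/3}$ in Theorem 1 can be replaced by a constant when $r\ge2$. We also have not found the exact trade-off when $r$ is proportional to $\log\ell$, where the sink mass can stay bounded.

## References

[1] A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

[2] S. Sanyal et al. When attention collapses: how degenerate layers in LLMs enable smaller, stronger models. TMLR, 2026.

[3] G. Xiao, Y. Tian, B. Chen, S. Han and M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.

[4] X. Gu et al. When attention sink emerges in language models: an empirical view. ICLR, 2025.

[5] M. Li and J. Yao. Spectral degeneration of self-attention under isotropic score geometry. arXiv:2611.02778, 2026.

[6] Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.

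[7] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. NeurIPS, 2024.

[8] T. Nait Saada, A. Naderi and J. Tanner. Mind the gap: a spectral analysis of rank collapse and signal propagation in attention layers. ICML, 2025.

[9] T. Hayase, B. Collins and R. Karakida. Gaussian equivalence for self-attention: asymptotic spectral analysis of attention matrix. AISTATS, 2026. arXiv:2510.06685.

[10] L. Fesser, M. Jacobs, T. Fel, A. Keller and S. Kakade. A unifying view of attention sinks: from mechanisms to architectural interventions. arXiv:2606.08105, 2026.

[11] G. Viganò, S. Melzi and M. Ovsjanikov. Spectral geometry of attention: from information routing to uncertainty. arXiv:2610.06012, 2026.

[12] S. Kim, Y. Shin and N. Park. Attention sinks as spectral spikes: a mechanism analysis of gated attention. arXiv:2611.20403, 2026.

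[13] F. Barbero et al. Why do LLMs attend to the first token? COLM, 2025.

[14] Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers: evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.

[15] O. F. Bandtlow. Estimates for norms of resolvents and an application to the perturbation of spectra. Math. Nachr. 267, 2004.

[16] O. Nevanlinna. *Meromorphic Functions and Linear Algebra*. Fields Institute Monographs 18, AMS, 2003.

[17] R. Lyons. Determinantal probability measures. Publ. Math. IHÉS 98, 2003.

[18] E. B. Elliott. A simple exposition of some recently proved facts as to convergency. J. London Math. Soc. 1, 1926.

[19] A. Gu and T. Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

## Appendix A. Scope of the results

**The hypotheses.** Both parts of Assumption 1 are needed. Uniform averaging violates the conclusions without the mask, and the zero matrix violates them without normalization. The threshold $\varepsilon$ is measured against the unit gain on constant sequences. It is not a fraction of $\sigma_1$.

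**Trained heads.** The theorems say what must accompany degeneration. They do not say that training produces it, and they constrain little in a head with many singular values above $\varepsilon$. We report no experiments.

**Head dimension.** Up to row constants, the scores of $A^\star$ in stage $k$ have the form $b_k(j)+d_i\mathbf 1_{\{i=j\}}$. The first term has rank at most $r$. On $j\le i$, the second is the limit of the rank-one matrix $d_i\tau^{j-i}$ as $\tau\to\infty$. So $A^\star$ is a limit of attention matrices of head dimension $r+1$, if query and key norms are unrestricted.

## Appendix B. Proofs of main results

Lemmas 1 and 2 are stated in Appendix C.

### B.1 Proof of Theorem 1

**Necessity.** Put $L=\log\ell=rD$. Implicit constants depend only on $\varepsilon$. Since $C=C(A)\ge A_{11}=1$, we may enlarge $K_\varepsilon$ and assume that $D$ is large. Fix
$$
\alpha=\frac{1-\varepsilon}4,\qquad K_0=\log\frac3{\alpha^2},\qquad
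t=e^{-(K_0+1)D^{2/3}},\qquad\delta=D^{-1/3}.
$$
We compress $A$ to a matrix $B$ and estimate $\det(\mathrm{Id}+t^2B^\top B)$ from both sides.

**Step 1: compression to logarithmic scale.** Let $m_j=\lceil De^{j/D}\rceil$, and let $n$ be maximal with $m_1+\dots+m_n\le\ell$. Summing the geometric series gives
$$
L-O(\log D)\le n/D\le L.\tag{3}
$$
Divide the first $m_1+\dots+m_n$ positions into consecutive blocks $E_j$ of sizes $m_j$. Let $\Phi$ be the $\ell\times n$ matrix with orthonormal columns $\mathbf 1_{E_j}/\sqrt{m_j}$. Set $B=\Phi^\top A\Phi$ and $w_j=\sqrt{m_j}$. Then $B$ is lower triangular, and
$$
Bw=w,\qquad\sigma_{r+1}(B)\le\varepsilon,\qquad
\sum_i\frac{w_i|B_{ij}|}{w_j}\le\frac1{m_j}\sum_{b\in E_j}c_b(A)\le C.
$$

A determinant is at most the product of the $\ell^1$ norms of its columns in absolute value. Apply this to the minors of $(w_iB_{ij}/w_j)$, and use $w_j/w_i\le\sqrt2\,e^{(j-i)/(2D)}$. For $I,J\subset[n]$ with $|I|=|J|=k$, we obtain
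$$
|\det B_{I,J}|\le(2C)^k\,e^{-\Delta(I,J)/(2D)},\qquad
\Delta(I,J)=\sum_{i\in I}i-\sum_{j\in J}j.\tag{4}
$$

**Step 2: a lower bound for the determinant.** Let $\Lambda$ be the $n\times n$ weighted shift with $\Lambda_{j+1,j}=w_{j+1}/w_j$. Since $m_{j+1}/m_j\le e^{1/D}+1/D\le e^{2/D}$, we have $\|\Lambda\|\le e^{1/D}$. The matrix $N=\Lambda B$ is strictly lower triangular, and $Nw=w-w_1e_1$. Hence, by (3),
$$
e_n^\top(\mathrm{Id}-N)^{-1}e_1=w_n/w_1=e^{L/2-O(\log D)}.
$$
Apply (13) at the threshold $\varepsilon'=\varepsilon e^{1/D}<1$. We have $\sigma_j(N)/\varepsilon'\le\sigma_j(B)/\varepsilon$ and $\kappa(\varepsilon')=\kappa-O(1/D)$. It follows that
$$
\sum_j\log^+\big(\sigma_j(B)/\varepsilon\big)\ge\kappa L-O(r+\log D).
$$
At most $r$ terms of this sum are nonzero. Therefore $Z=\det(\mathrm{Id}+t^2B^\top B)$ satisfies
$$
\tfrac12\log Z\ \ge\sum_{\sigma_j(B)>\varepsilon}\log\big(t\sigma_j(B)\big)\ \ge\ \kappa L-O(rD^{2/3}).\tag{5}
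$$

**Step 3: a random minor.** By the Cauchy–Binet formula,
$$
\mathbb P(I,J)=Z^{-1}t^{2|I|}(\det B_{I,J})^2,\qquad|I|=|J|,
$$
is a probability measure. Encode $(I,J)$ by the subset $\mathcal S$ of two copies of $[n]$ that consists of $[n]\setminus J$ in the first copy and $I$ in the second. Then $\mathcal S$ has the determinantal law of Lemma 2 for the graph
$$
\Gamma=\{(v,tBv):v\in\mathbb R^n\}.
$$

By Lemma 2(a), $|I|$ is a sum of independent Bernoulli variables with means $t^2\sigma_j(B)^2/(1+t^2\sigma_j(B)^2)$. All but $r$ of these means are at most $t^2$. Put $s=\lfloor\delta r\rfloor+1$, so that $n/s\le D^{7/3}$. For large $D$,
$$
\mathbb P\big(|I|>(1+\delta)r\big)\le\binom ns t^{2s}\le(eD^{7/3}t^2)^s\le t^{\delta r}=e^{-(K_0+1)rD^{1/3}}.\tag{6}
$$

List $I$ and $J$ in increasing order as $(i_a)$ and $(j_a)$. A nonzero minor of a lower triangular matrix has $j_a\le i_a$ for every $a$. For a *cut* $p\in[n]$, define the number of crossings
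$$
X_p=|J\cap[p]|-|I\cap[p]|=\#\{a:j_a\le p<i_a\}.
$$
Let $F_p$ be the set of coordinates larger than $p$ in both copies. Then
$$
|\mathcal S\cap F_p|=n-p+X_p,\qquad|\mathcal S\setminus F_p|=p-X_p.\tag{7}
$$

**Step 4: good cuts are crossed with constant probability.** Let $P_p$ be the projection onto the first $p$ coordinates of $\mathbb R^n$, and put $\xi=P_pw/\|P_pw\|$. Let $\Gamma_p\subset\Gamma$ be the graph over $\{v:P_pv=0\}$. It has dimension $n-p$, and by triangularity it is supported on $F_p$.

Let $g=(v,tBv)$ be the component of $(\xi,tB\xi)$ orthogonal to $\Gamma_p$. Triangularity and $Bw=w$ give
$$
P_pv=\xi,\qquad P_pBv=\xi.\tag{8}
$$
Write $g_+$ for the restriction of $g$ to $F_p$. Call $p$ *good* if $\|g_+\|\ge\alpha$, and *bad* otherwise.

Consider the compression to $\Gamma$ of the coordinate projection onto $F_p$. It is the identity on $\Gamma_p$. By (7) and Lemma 2(a), $X_p$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of this compression on $\Gamma\ominus\Gamma_p$. The largest of them is at least $\|g_+\|^2/\|g\|^2$. By (8), $\|g\|^2\le2+\|g_+\|^2$. Thus
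$$
\mathbb P(X_p\ge1)\ge\alpha^2/3=e^{-K_0}\qquad\text{for every good }p.\tag{9}
$$

**Step 5: few cuts are bad.** Put $H=\lceil D\log(2/\alpha^2)\rceil$. Since $m_j\le2e^{-H/D}m_{j+H}$, we have $\|P_{p-H}\xi\|\le\alpha$ for $H\le p\le n$.

Let $U$ be spanned by the left singular vectors of $B$ whose singular values exceed $\varepsilon$, so that $\dim U\le r$. On $U$, consider the increasing family of positive definite quadratic forms
$$
G_p(u)=\|P_pu\|^2+t^2\|u\|^2,\qquad0\le p\le n.
$$

Suppose that $p\ge H$ is bad, and take $v$ as in Step 4. Then $\|v\|\le1+\alpha$ and $t\|Bv\|\le2$. Let $u$ be the orthogonal projection of $Bv$ onto $U$. By (8),
$$
\|P_pu-\xi\|\le\|u-Bv\|\le\varepsilon(1+\alpha)\le1-3\alpha.
$$
In particular $\|P_pu\|\le2$. Also $t\|u\|\le2$, so $G_{p-H}(u)\le8$. On the other hand,
$$
\|(P_p-P_{p-H})u\|\ge(1-\alpha)-(1-3\alpha)=2\alpha.
$$
Hence $u\neq0$ and $G_p(u)\ge(1+\alpha^2/2)\,G_{p-H}(u)$. Since $G_p\ge G_{p-H}$ on all of $U$, it follows that
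$$
\det G_p\ge(1+\alpha^2/2)\det G_{p-H}.
$$
But $\det G_n/\det G_0\le(2/t^2)^r$. So at most $O(rD^{2/3})$ of the multiples of $H$ in $[n]$ are bad.

**Step 6: crossing many cuts at once.** Let $q=\lceil D^{2/3}\rceil$. Select every $q$-th good multiple of $H$, and call the selected cuts $p_1<\dots<p_\mu$. They are at least $qH$ apart. By (3), Step 5 and $D\le H=O(D)$,
$$
\mu\le rD^{1/3},\qquad\mu qH\ge n-O(rD^{5/3}).\tag{10}
$$

By (7), the event $\{X_{p_1}\ge1\}$ is decreasing and depends only on the coordinates outside $F_{p_1}$. The event $\{X_{p_2}\ge1,\dots,X_{p_\mu}\ge1\}$ is increasing and depends only on the coordinates in $F_{p_1}$. By Lemma 2(b), these two events are nonnegatively correlated. Iterating and using (9), we get
$$
\mathbb P(X_{p_1}\ge1,\dots,X_{p_\mu}\ge1)\ge e^{-K_0\mu}\ge e^{-K_0rD^{1/3}}.
$$
Let $\mathcal E$ be the event that all selected cuts are crossed and $|I|\le(1+\delta)r$. By (6),
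$$
\mathbb P(\mathcal E)\ge\tfrac12e^{-K_0rD^{1/3}}.
$$

**Step 7: an upper bound for the determinant.** On $\mathcal E$, the selected cuts are covered by at most $2r$ intervals $[j_a,i_a)$. An interval that contains $c$ of them has length at least $(c-1)qH$. By (10) and (3),
$$
\Delta(I,J)=\sum_a(i_a-j_a)\ge(\mu-2r)qH\ge DL-O(rD^{5/3}).
$$
The number of pairs with $|I|=|J|\le2r$ is at most $(en/(2r))^{4r}=e^{O(r\log D)}$. Now
$$
Z\,\mathbb P(\mathcal E)=\sum_{(I,J)\in\mathcal E}t^{2|I|}(\det B_{I,J})^2,
$$
so (4) gives
$$
\tfrac12\log Z\le(1+\delta)\,r\log(2C)-\tfrac12L+O(rD^{2/3}).
$$
Comparing with (5) and dividing by $r$, we obtain
$$
(1+\delta)\log(2C)\ge\big(\kappa+\tfrac12\big)D-O(D^{2/3}).
$$
Since $\kappa+\frac12=\frac1{1+\varepsilon}$ and $\delta D=D^{2/3}$, this proves part 1.

**Sharpness.** Take $A^\star$ from Section 4. By (2), $x_i=y_i+(i/\gamma)(y_i'-y_i)$, and therefore
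$$
x_iy_i\le y_i^2+\frac i{2\gamma}\big(y_i'^2-y_i^2\big).
$$
Using $\varepsilon/\gamma=1+\varepsilon$, we find for $i\ge2$ that
$$
(A^\star x)_i^2-\varepsilon^2x_i^2=(1-\varepsilon)\big[2\varepsilon x_iy_i+(1-\varepsilon)y_i^2\big]
\le(1-\varepsilon^2)\big[i\,y_i'^2-(i-1)y_i^2\big].
$$
The right side telescopes within each stage. Since $y_2=x_1$, the initial term of stage 1 cancels the contribution $(1-\varepsilon^2)x_1^2$ of the first token. The initial terms of the other stages are nonpositive. Thus
$$
\|A^\star x\|^2-\varepsilon^2\|x\|^2\le(1-\varepsilon^2)\sum_{k=1}^rn_k\,(y'_{n_k})^2.
$$
The right side vanishes on a subspace of codimension at most $r$. Hence $\sigma_{r+1}(A^\star)\le\varepsilon$.

For the column sums, note that $1-\gamma/h\le(h/(h+1))^\gamma$, so $\prod_{h=a}^{i-1}(1-\gamma/h)\le(a/i)^\gamma$. Unrolling (2), we see that for $i$ in stage $k$, $j<i$ and $m=n_{k-1}$,
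$$
A^\star_{ij}\le3\,i^{-\gamma}\omega_k(j),\qquad
\omega_k(j)=\begin{cases}j\,m^{\gamma-2},&j\le m,\\ j^{\gamma-1},&m<j\le n_k,\\0,&j>n_k.\end{cases}\tag{11}
$$
We have $2\le n_k/n_{k-1}\le2\rho$ and $\sum_{i\le n_k}i^{-\gamma}\le2n_k^{1-\gamma}$. So the off-diagonal entries of stage $k$ contribute at most $12\rho^{1-\gamma}\min\{1,j/n_{k-1}\}$ to column $j$, and nothing if $j>n_k$. Over the stages with $n_k\ge j$, these minima sum to at most 3. Adding the diagonal entry gives $C(A^\star)\le37\rho^{1-\gamma}$, and $\rho^{1-\gamma}=e^{D/(1+\varepsilon)}$. ∎

### B.2 Proof of Corollary 1

Choose unit vectors $y,z$ with $y^\top Wz=\|W\|$, and put
$$
A=\|W\|^{-1}(\mathrm{Id}\otimes y)^\top\,T\,(\mathrm{Id}\otimes z).
$$
Then $\sigma_{r+1}(A)\le\varepsilon$. Expanding the product over layers gives
$$
A=\sum_{h_1,\dots,h_m}\frac{y^\top W_{m,h_m}\cdots W_{1,h_1}z}{\|W\|}\;A_{m,h_m}\cdots A_{1,h_1}.
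$$
The coefficients sum to one, so $A$ satisfies Assumption 1. The functional $C$ is the $\ell^1$ operator norm, so it is subadditive and submultiplicative. Hence
$$
\|W\|\,C(A)\le\prod_a\sum_h\|W_{a,h}\|\,C(A_{a,h}),
$$
and Theorem 1 applies. ∎

### B.3 Proof of Theorem 2

**Lower bound.** Define an $(\ell+1)\times(\ell+1)$ matrix $N$ by $N_{i+1,j}=A_{ij}$ for $i,j\le\ell$, with zero first row and zero last column. It is strictly lower triangular and has the same nonzero singular values as $A$. Moreover $(\mathrm{Id}-N)\mathbf 1=e_1$.

Take $a=e_1$ and $b=(\mathbf 1-e_1)/\sqrt\ell$ in Lemma 1. Then $f(1)=\sqrt\ell$, and (13) becomes (1). Under Assumption 2 the left side of (1) is at most $(\sigma_1/\varepsilon)^r$, which gives the bound on $\sigma_1$.

**Upper bound.** The diagonal part of $A^\star$ has norm one. For the off-diagonal part, put $\theta_k(j)=\min\{j/n_{k-1},\,n_{k-1}/j\}^\kappa$. The function in (11) satisfies
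$$
n_{k-1}^\kappa\,\omega_k(j)\le j^{-1/2}\theta_k(j).
$$
Also $\sum_{i\le n_k}i^{-2\gamma}\le n_k^{2\kappa}/(2\kappa)$. By (11) and the Cauchy–Schwarz inequality, the off-diagonal part maps $x$ to a vector whose squared norm is at most
$$
K_\varepsilon\rho^{2\kappa}\sum_k\Big(\sum_jj^{-1/2}\theta_k(j)|x_j|\Big)^2
\le K_\varepsilon\rho^{2\kappa}\sum_k\Big(\sum_j\frac{\theta_k(j)}j\Big)\Big(\sum_j\theta_k(j)x_j^2\Big).
$$
Both $\sum_j\theta_k(j)/j$ and $\sum_k\theta_k(j)$ are bounded in terms of $\kappa$, the latter because $n_k\ge2n_{k-1}$. Hence $\sigma_1(A^\star)\le K_\varepsilon\rho^\kappa$. ∎

### B.4 Proof of Theorem 3

**Lower bound.** Let $\mathcal Q(x,y)=\langle Ax,Ay\rangle-\varepsilon^2\langle x,y\rangle$. Then
$$
\mathcal Q(\mathbf 1,\mathbf 1)=(1-\varepsilon^2)\ell,\qquad\mathcal Q(e_1,\mathbf 1)=c_1(A)-\varepsilon^2>0.
$$
Since $\sigma_2\le\varepsilon$, the matrix $(AA^\top-\sigma_1^2\,\mathrm{Id})(AA^\top-\varepsilon^2\,\mathrm{Id})$ is positive semidefinite. Evaluating its quadratic form at $e_1$, and using $A^\top e_1=e_1$, gives
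$$
\|Ae_1\|^2-\sigma_1^2-\varepsilon^2+\sigma_1^2\varepsilon^2\ge0.
$$
Equivalently, $\mathcal Q(e_1,e_1)\ge(1-\varepsilon^2)\sigma_1^2$.

The form $\mathcal Q$ has only one positive eigenvalue, so its Gram matrix on $e_1,\mathbf 1$ is not positive definite. The diagonal entries of this Gram matrix are positive, so its determinant is nonpositive. Hence
$$
c_1(A)-\varepsilon^2\ge(1-\varepsilon^2)\,\sigma_1\sqrt\ell.
$$

By (1), $\sigma_1\ge\frac12\varepsilon^{2\gamma}\ell^\kappa$. The tangent bound $\log(1/\varepsilon)\le\log3-1+1/(3\varepsilon)$ gives $\varepsilon\log(1/\varepsilon)\le(1+\varepsilon)/3$, and so $\varepsilon^{2\gamma}\ge e^{-2/3}>\frac12$. Thus $\sigma_1\ge\ell^\kappa/4$, which proves the second inequality.

**Upper bound.** For $r=1$ and $i\ge2$,
$$
A^\star_{i1}=(1-\varepsilon)\prod_{h=2}^{i-1}(1-\gamma/h)\le(1-\varepsilon)(2/i)^\gamma.
$$
Sum over $i$, using $2^\gamma\le\sqrt2$ and $\sum_{i\le\ell}i^{-\gamma}\le(1+\varepsilon)\ell^{1-\gamma}$. ∎

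### B.5 Proof of Theorem 4

**Lower bound.** Take $f$ as in Appendix B.3, and $\mathfrak m$ as in Lemma 1. With the principal branch, $\zeta\mapsto\log^+|f(\zeta^{-2/p})|$ is nonnegative and subharmonic on the disc $|\zeta-1|<1$. Its value at the center is $\frac12\log\ell$.

This disc lies in the sector $\{\tau e^{i\psi}:0<\tau<2,\ |\psi|<\pi/2\}$. On the sector, the argument $-2\psi/p$ of $\zeta^{-2/p}$ ranges over an interval of length at most $2\pi$, because $p\ge1$. The area sub-mean inequality and (12) give
$$
\tfrac12\log\ell\le p\int_0^2\mathfrak m(\tau^{-2/p})\,\tau\,d\tau
\le2p\log2+p\sum_j\int_0^\infty\log^+(\sigma_j\tau^{-2/p})\,\tau\,d\tau.
$$
The last integral equals $\sigma_j^p/(2p)$. Since $4\log2<3$, the bound follows.

**Sharpness.** Fix $a\in(0,1)$ and a polynomial $\varphi(z)=\sum_{k\ge1}\varphi_kz^k$ with $\varphi_k\ge0$ and $\varphi(a)=1$. Take consecutive blocks $E_0,\dots,E_n$ of sizes $m_j=\lceil a^{-2j}\rceil$, where $n=\lceil\log\ell/(2\log(1/a))\rceil$. For every $k$, let each token of $E_i$ spread the weight $\varphi_ka^k$ uniformly over $E_{\max\{i-k,0\}}$. This defines a lower triangular stochastic matrix of size at least $\ell$.

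Its nonzero singular values are those of its compression $B$ to the normalized block indicators. The matrix $B$ is banded, its entries are bounded, and
$$
B_{i,i-k}=\varphi_ka^k\sqrt{m_i/m_{i-k}}\longrightarrow\varphi_k\qquad(i\to\infty).
$$
So $B$ differs from the circulant with symbol $\varphi$ by $o(n)$ in squared Frobenius norm, and both matrices have bounded operator norm. By Mirsky's inequality,
$$
\frac1{\log\ell}\sum_j\sigma_j(B)^p\longrightarrow\frac{1}{2\log(1/a)}\int_0^{2\pi}|\varphi(e^{i\theta})|^p\,\frac{d\theta}{2\pi}.
$$
Passing to the leading $\ell\times\ell$ submatrix preserves row sums and does not increase singular values. An arbitrarily small perturbation then makes all entries on and below the diagonal positive.

Finally, let $\varphi$ run through the Taylor polynomials of
$$
\frac za\Big(\frac{1-a^2}{1-az}\Big)^{2/p},
$$
each normalized to equal 1 at $a$. Their coefficients are nonnegative, and the integral above tends to $a^{-p}(1-a^2)$. As $a\uparrow1$, the ratio $a^{-p}(1-a^2)/(2\log(1/a))$ tends to 1. ∎

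## Appendix C. Auxiliary lemmas

**Lemma 1 (Nilpotent resolvents).** Let $N$ be a nilpotent matrix, let $a,b$ be unit vectors, and put $f(z)=b^*(\mathrm{Id}-zN)^{-1}a$. For every $R>0$,
$$
\mathfrak m(R):=\int_0^{2\pi}\log^+|f(Re^{i\theta})|\,\frac{d\theta}{2\pi}\ \le\ \log2+\sum_j\log^+\big(R\sigma_j(N)\big).\tag{12}
$$
If also $b^*a=0$, then for every $\varepsilon\in(0,1)$,
$$
\prod_j\max\{1,\sigma_j(N)/\varepsilon\}\ \ge\ \tfrac12\big(|f(1)|/\varepsilon\big)^{2\kappa(\varepsilon)}.\tag{13}
$$

*Proof.* Put $\Pi=\prod_j\max\{1,R\sigma_j(N)\}$. For $|\eta|=1$, let $N_\eta=RN+\eta\,ab^*$.

The product of the top $k$ singular values of $N_\eta$ equals $|\det(V_1^*N_\eta V_2)|$ for some matrices $V_1,V_2$ with $k$ orthonormal columns. With $Y=RV_1^*NV_2$, the rank-one determinant formula bounds this by $|\det Y|+\|\operatorname{adj}Y\|\le2\Pi$. Weyl's product inequality therefore gives
$$
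\sum_j\log^+|\lambda_j(N_\eta)|\le\log(2\Pi).
$$
Since $N$ is nilpotent, $\det(\mathrm{Id}-\zeta N_\eta)=1-\eta\zeta f(R\zeta)$. By Jensen's formula, the sum above is the mean of $\log|1-\eta\zeta f(R\zeta)|$ over $|\zeta|=1$. The mean of $\log|1-\eta c|$ over $|\eta|=1$ is $\log^+|c|$, so averaging over $\eta$ proves (12).

If $b^*a=0$, take $R=1/\varepsilon$. The polynomial $Rf(z)/z$ has the same modulus as $f$ on $|z|=R$. The Poisson kernel of this disc at the point $z=1$ is at most $(R+1)/(R-1)=1/(2\kappa)$. Hence $\log(|f(1)|/\varepsilon)\le\mathfrak m(R)/(2\kappa)$, and (12) gives (13). ∎

**Lemma 2 (Determinantal measures).** Let $\Gamma$ be an $n$-dimensional subspace of $\mathbb R^\Omega$, where $\Omega$ is finite, and let the columns of $Y$ form a basis of $\Gamma$. Choose an $n$-element set $\mathcal S\subset\Omega$ with probability $(\det Y_{\mathcal S})^2/\det(Y^\top Y)$, where $Y_{\mathcal S}$ consists of the rows indexed by $\mathcal S$.

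(a) For $F\subset\Omega$, the count $|\mathcal S\cap F|$ is distributed as a sum of independent Bernoulli variables. Their means are the eigenvalues of the compression to $\Gamma$ of the coordinate projection $P_F$.

(b) If an increasing event $\mathcal A$ and a decreasing event $\mathcal B$ depend on disjoint sets of coordinates, then $\mathbb P(\mathcal A\cap\mathcal B)\ge\mathbb P(\mathcal A)\,\mathbb P(\mathcal B)$.

*Proof.* The law does not depend on the basis, so take $Y$ orthonormal. The Cauchy–Binet formula gives
$$
\mathbb E\,z^{|\mathcal S\cap F|}=\det\big(\mathrm{Id}+(z-1)Y^\top P_FY\big),
$$
which proves (a).

By [17, Theorem 6.5], this law is negatively associated: two increasing events that depend on disjoint sets of coordinates have nonpositive correlation. Applying this to $\mathcal A$ and the complement of $\mathcal B$ proves (b). ∎
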